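# An elementary convergence proof for a primal-dual algorithm with negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main convergence theorem of Di Pillo, Liuzzi and Lucidi for their algorithm SOLA, in a corrected form. The theorem asserts that the penalty parameter is reduced finitely often and that all limit points are KKT pairs satisfying the second order necessary conditions. We keep their hypotheses of compactness, constraint regularity and active set identification, and their conditions on the search directions, but we need only twice continuously differentiable data. A single upper estimate of the merit function at a KKT pair replaces the analysis of generalized Hessians. As printed, the theorem fails on a convex problem in one variable, and two provisos must be added. Infinitely many reductions must drive the penalty parameter to zero, and the slopes of the selected negative curvature directions must not vanish on the approach to a nonstationary point. Both provisos follow from the conclusion, so the proof covers every run for which the original assertion is true. We also show how to enforce them.

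**AMS subject classification.** 90C30.

**Keywords:** nonlinear programming, exact augmented Lagrangian, second order stationary point, negative curvature, linesearch.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. Write $L(x,\lambda)=f(x)+\lambda'g(x)$. We call $(\bar x,\bar\lambda)$ a KKT pair when

$$\nabla_xL(\bar x,\bar\lambda)=0,\qquad g(\bar x)\le0,\qquad \bar\lambda\ge0,\qquad \bar\lambda'g(\bar x)=0.$$

Such a pair satisfies the second order necessary conditions (SONC) when $\xi'\nabla_x^2L(\bar x,\bar\lambda)\xi\ge0$ for every $\xi$ orthogonal to the gradients of the active constraints.

Linesearch methods that reach such pairs go back to [13] and [2]. In [9] a curvilinear search is applied to an exact penalty function, and in [6] to the exact augmented Lagrangian $L_a$ of [5]. For unconstrained problems, the methods of [12, 10] choose between a Newton-type direction and a negative curvature direction at each iteration. Di Pillo, Liuzzi and Lucidi [4] apply this strategy to $L_a$. Their main result, [4, Proposition 5.2], states that the resulting algorithm SOLA reduces the penalty parameter finitely often, and then generates an infinite sequence whose limit points are KKT pairs satisfying SONC.

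The proof in [4] is the only one we know. It takes the compactness of the level sets and the analysis of the penalty update from [5]. It also uses the description of the Clarke generalized Hessian of $L_a$ in [5], two comparison results from [6], and a nonsmooth Taylor formula. The linesearch is then analyzed in cases, according to the direction selected and to whether the stepsizes vanish.

Our proof uses only calculus and compactness, and it invokes no result from these papers. The penalty term of $L_a$ is a minimum, so one trial vector bounds $L_a$ from above by its quadratic model at a KKT pair, up to higher order terms. We then test one fixed stepsize at a limit point and carry the outcome back to the iterates by continuity. This gives first order convergence, second order convergence and termination of the linesearch in one argument. Since $L_a$ is expanded only at the limit point, the third derivatives assumed in [4] are not needed.

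The statement in [4] is false as printed, and we do not prove it verbatim. First, its update rule must be read as driving the penalty parameter to zero if applied infinitely often. Second, its linesearch can jam at a nonstationary point, and this must be excluded (Condition 2 below). Proposition 5.1 shows that Condition 2 is necessary as well as sufficient. Proposition 6.1 shows that it can be enforced with directions that [4] already allows.

Several ingredients are known. The minimum formula for the penalty term is classical [15], and representations of this kind are used for first order linesearch methods in [1]. Arguing by a locally uniform decrease goes back to Polak [14]. Controlling the penalty parameter by a test function goes back at least to [11]. The compactness and gradient estimates of Section 2 are essentially those of [5], whose distinction between feasible and infeasible limit points we follow. Related estimates for twice differentiable data appear in [7].

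Section 2 establishes the properties of $L_a$. Section 3 describes the directions and Section 4 analyzes the linesearch. The main result is in Section 5. Section 6, which is not needed for its proof, shows how to enforce Condition 2 and gives the counterexample.

Our notation is as follows. The feasible set is $\mathcal F$, and $A_0(x)=\{i:g_i(x)=0\}$. The columns of $\nabla g$ are the vectors $\nabla g_i$. Maxima of vectors are taken componentwise, $g^+=\max\{g,0\}$ and $G=\operatorname{diag}(g)$. An index set used as a subscript selects components. Norms are Euclidean, and $z=(x,\lambda)$.

## 2 The augmented Lagrangian function

Fix $\alpha>0$ and $s>1$ (in [4], $s\ge3$), and let

$$a(x)=\alpha-\sum_{i=1}^m g_i^+(x)^s,\qquad \mathcal P=\{x:a(x)>0\}.$$

For $z\in\mathcal P\times\mathbb R^m$ and $\epsilon>0$ put

$$t=\frac{\epsilon\,a(x)}{1+\|\lambda\|^2},\qquad u=\max\{g,-t\lambda\},\qquad w=\nabla g'\nabla_xL+G^2\lambda=M\lambda+b,$$

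where $M=\nabla g'\nabla g+G^2$ and $b=\nabla g'\nabla f$ depend on $x$ only. The merit function of [5] is

$$L_a(z;\epsilon)=f+\lambda'u+\frac{\|u\|^2}{2t}+\|w\|^2 .$$

Minimizing componentwise, we find

$$\lambda'u+\frac{\|u\|^2}{2t}=\min_{v\ge g}\Big\{\lambda'v+\frac{\|v\|^2}{2t}\Big\}=\frac{\|(g+t\lambda)^+\|^2}{2t}-\frac t2\|\lambda\|^2. \tag{2}$$

The last expression is continuously differentiable in $(g,\lambda,t)$, with partial derivatives $\lambda+u/t$, $u$ and $-\|u\|^2/(2t^2)$. Hence $L_a$ is continuously differentiable, and

$$\nabla_xL_a=\nabla_xL+\frac{r(x,u)}t+2(\nabla_xw)w,\qquad\text{where}\quad r(x,v)=\nabla g\,v-\frac{\|v\|^2}{2a}\nabla a, \tag{3}$$

$$\nabla_\lambda L_a=u+\frac{\|u\|^2}{\epsilon a}\lambda+2Mw. \tag{4}$$

Let $\tilde z=(\tilde x,\tilde\lambda)\in\mathcal P\times\mathbb R^m$ be the starting pair and $\epsilon^0$ the initial penalty parameter. From now on $0<\epsilon\le\epsilon^0$, and

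$$\Omega(\epsilon)=\{z\in\mathcal P\times\mathbb R^m:L_a(z;\epsilon)\le L_a(\tilde z;\epsilon)\}.$$

The two assumptions of [4] are in force throughout. The vector $r(x,g^+(x))$ below is the one written there as $\sum c_i(x)\nabla g_i(x)$.

**Assumption 1** *At least one of the following holds:*

- *(a) $\tilde x\in\mathcal F$, and $f(x)\to\infty$ as $\|x\|\to\infty$ in $\mathcal P$;*
- *(b) $\mathcal P$ is bounded, and $r(x,g^+(x))\ne0$ for all $x\in\mathcal P\setminus\mathcal F$.*

**Assumption 2** *At each feasible point the active constraints have linearly independent gradients.*

Since $\nu'M\nu=\|\nabla g\,\nu\|^2+\|G\nu\|^2$, Assumption 2 makes $M$ nonsingular on $\mathcal F$. The equation $u=0$ says exactly that $g\le0$, $\lambda\ge0$ and $\lambda'g=0$. If also $\nabla L_a=0$, then (4) gives $w=0$ and (3) gives $\nabla_xL=0$. Conversely, $u$, $w$ and $\nabla_xL$ all vanish at a KKT pair. Thus

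$$z\text{ is a KKT pair}\iff u=0\ \text{ and }\ \nabla L_a=0. \tag{5}$$

We begin with compactness.

**Proposition 2.1**

- *(a) There is a compact set $X\subset\mathcal P$ such that $\Omega(\epsilon)\subset X\times\mathbb R^m$ for all $\epsilon$.*
- *(b) If $\|\lambda\|\|u\|$ and $w$ are bounded along a sequence of triples $(x,\lambda,\epsilon)$ with $x\in X$, then so is $\lambda$.*
- *(c) Each $\Omega(\epsilon)$ is compact.*

**Proof.** Bound $L_a(\tilde z;\epsilon)$ from above by taking $v=g^+(\tilde x)$ in (2). Bound $L_a(z;\epsilon)$ from below by using $\lambda'u\ge-t\|\lambda\|^2-\|u\|^2/(4t)$ and $t\|\lambda\|^2\le\epsilon^0\alpha$. On $\Omega(\epsilon)$ this gives

$$f(x)+\frac{(1+\|\lambda\|^2)\|u\|^2}{4\epsilon\,a(x)}+\|w\|^2\le C_1+\frac{C_0}\epsilon, \tag{6}$$

where $C_0,C_1$ do not depend on $\epsilon$, and $C_0=0$ if $\tilde x\in\mathcal F$.

(a) Let $X$ be the closure of the set of $x$-components of all the sets $\Omega(\epsilon)$. It is bounded, by (6) under Assumption 1(a) and trivially under 1(b). So $f$ is bounded below on $X$, and (6) yields $\|g^+\|^2\le\|u\|^2\le Ca(x)$ for a constant $C>0$. The inequality $\|g^+\|^2\le Ca$ extends to all of $X$. It excludes $a=0$, because $g^+=0$ forces $a=\alpha$.

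(b) Otherwise $\|\lambda\|\to\infty$ and $x\to\bar x$ along a subsequence. Then $u\to0$, and $g\le u$ gives $\bar x\in\mathcal F$. So $M(\bar x)$ is nonsingular and $\lambda=M^{-1}(w-b)$ stays bounded, a contradiction.

(c) For fixed $\epsilon$, (6) bounds $\|\lambda\|\|u\|$ and $w$. By (b) the set $\Omega(\epsilon)$ is bounded, and it is closed in $X\times\mathbb R^m$. ◁

The next estimate stops the reductions of $\epsilon$.

**Proposition 2.2** *For all sufficiently small $\epsilon$, we have $\|\nabla L_a\|\ge\|u\|$ on $\Omega(\epsilon)$.*

**Proof.** Suppose that $\|\nabla L_a\|<\|u\|$ along a sequence with $\epsilon\to0$ and $z\in\Omega(\epsilon)$. We omit the sequence index.

*The multipliers are bounded.* Put $h=\|\lambda\|\|u\|$, so that $\lambda'\nabla_\lambda L_a\le h$ and $\lambda'u\ge-h$. Multiplying (4) by $\lambda'$ and using $M\lambda=w-b$, we get

$$\frac{h^2}{\epsilon^0\alpha}-2h+2\|w\|^2-2b'w\le0 .$$

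Since $b$ is bounded on $X$, both $h$ and $w$ are bounded. By Proposition 2.1 we may assume $z\to(\bar x,\bar\lambda)$ with $\bar x\in\mathcal P$. Then $t\to0$ and $u\to g^+(\bar x)$.

*The limit is feasible.* Under Assumption 1(a) this follows from (6) with $C_0=0$. Under 1(b), multiply (3) by $t$ and pass to the limit to obtain $r(\bar x,g^+(\bar x))=0$. In both cases $\bar x\in\mathcal F$. Hence $u\to0$ and $M(\bar x)$ is nonsingular.

*A feasible limit is impossible.* Put $\delta=\|u\|/t>0$. Each of $u$, $\nabla L_a$ and $\|u\|^2/t$ is $o(\delta)$. Since $\epsilon a\ge t$, (4) gives $w=o(\delta)$. Then (3) gives $\nabla_xL+\nabla g\,u/t=o(\delta)$. Multiply this by $\nabla g'$, and substitute $\nabla g'\nabla_xL=w-G^2\lambda$ and $\nabla g'\nabla g=M-G^2$:

$$Mu/t=G^2(\lambda+u/t)+o(\delta).$$

For each $i$, either $\lambda_i+u_i/t=0$ or $g_i=u_i$. So the first term on the right has norm at most $\|u\|^2(\|\lambda\|+\delta)=o(\delta)$. Thus $Mu=o(\|u\|)$, which contradicts the nonsingularity of $M(\bar x)$. ◁

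We turn to second order information. For $A\subseteq\{1,\dots,m\}$ with complement $N$, let $M_N$ be obtained from $M$ by replacing the entries $g_i^2$, $i\in A$, of $G^2$ by zero. The matrix $H(z;\epsilon,A)$ of [4, (7)] is the symmetric matrix whose quadratic form at $d=(\xi,\nu)$ is

$$d'Hd=\xi'\nabla_x^2L\,\xi+2\nu_A'\nabla g_A'\xi+\frac{\|\nabla g_A'\xi\|^2}t-t\|\nu_N\|^2+2\|\nabla g'\nabla_x^2L\,\xi+M_N\nu\|^2. \tag{7}$$

It is continuous in $z$. Part (a) of the next proposition takes the place of the generalized Hessian. Part (b) is the case of [6, Proposition 2.7] that we need.

**Proposition 2.3** *Let $\bar z$ be a KKT pair and $\bar H=H(\bar z;\epsilon,A_0(\bar x))$. Then:*

- *(a) $L_a(\bar z+d;\epsilon)\le L_a(\bar z;\epsilon)+\frac12d'\bar Hd+o(\|d\|^2)$ as $d\to0$;*
- *(b) if $\bar H$ is positive semidefinite, $\bar z$ satisfies SONC.*

**Proof.** Let $A=A_0(\bar x)$. At $\bar z$ we have $g_A=0$, $g_N<0$, $\bar\lambda_N=0$, $M_N=M$ and $L_a=f$.

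(a) At points $z=\bar z+d$ near $\bar z$, the vector $v=(g_A,-t\lambda_N)$ satisfies $v\ge g$. Inserting it in (2), with $d=(\xi,\nu)$, gives

$$L_a(z;\epsilon)\le L(x,\bar\lambda)+\nu_A'g_A(x)+\frac{\|g_A(x)\|^2}{2t(z)}-\frac{t(z)}2\|\nu_N\|^2+\|w(z)\|^2 .$$

Since $\nabla_xL=0$ and $g_i\lambda_i=0$ at $\bar z$, we have the following expansions, with coefficients evaluated at $\bar z$:

$$L(x,\bar\lambda)=f(\bar x)+\tfrac12\xi'\nabla_x^2L\,\xi+o(\|d\|^2),\qquad g_A(x)=\nabla g_A'\xi+o(\|d\|),$$

$$w(z)=\nabla g'\nabla_x^2L\,\xi+M\nu+o(\|d\|),\qquad t(z)=t(\bar z)+o(1).$$

Substituting them gives (a), term by term.

(b) Given $\xi$ with $\nabla g_A'\xi=0$, take $\nu=-M^{-1}\nabla g'\nabla_x^2L\,\xi$. Then (7) becomes $0\le d'\bar Hd=\xi'\nabla_x^2L\,\xi-t\|\nu_N\|^2$. ◁

## 3 The search directions

We recall the construction of [4]. At the iterate $z^k$ set $Q^k=H(z^k;\epsilon,A^k)$. The sets $A^k$ are assumed to identify the active constraints (see [8]): every KKT pair $\bar z$ has a neighborhood such that $A^k=A_0(\bar x)$ whenever $z^k$ lies in it. Dropping the index $k$, let

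$$q(d)=\nabla L_a'd+\tfrac12d'Qd .$$

Fix $\rho>0$. If $\nabla L_a=0$, set $d_P=d_S=0$. Otherwise, truncated conjugate gradients for $Qd=-\nabla L_a$ produce at most $n+m+1$ nonzero, mutually $Q$-conjugate vectors $p^0=-\nabla L_a,p^1,\dots$. Define

$$I_P=\{i:(p^i)'Qp^i\ge\rho\|p^i\|^2\},\qquad I_S=\{i:(p^i)'Qp^i\le-\rho\|p^i\|^2\}.$$

If $0\notin I_P\cup I_S$, the method stops at once and returns $p^0$. We then take $d_P=-\nabla L_a$ and $d_S=0$, a choice left implicit in [4]. In all other cases

$$d_P=\sum_{i\in I_P}e^i,\qquad d_S=\sum_{i\in I_S}e^i,\qquad\text{where}\quad e^i=-\frac{\nabla L_a'p^i}{|(p^i)'Qp^i|}\,p^i .$$

Finally $\hat d_S=d_S+d_N$, where $d_N$ obeys the following requirement of [4].

**Condition 1** *If $Q$ is positive semidefinite, then $d_N=0$. Otherwise $\nabla L_a'd_N\le0$, $d_N'Qd_N<0$ and $\hat d_S'Q\hat d_S<0$. Over the iterations with a fixed $\epsilon$, the sequence $\{d_N^k\}$ is bounded, and $\min\{0,\lambda_{\min}(Q^k)\}\to0$ along every subsequence on which $(\hat d_S^k)'Q^k\hat d_S^k\to0$.*

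**Proposition 3.1**

- *(a) $\|d_P\|+\|d_S\|\le c\|\nabla L_a\|$, where $c$ depends only on $n$, $m$ and $\rho$.*
- *(b) The numbers $\nabla L_a'd_P$, $\nabla L_a'\hat d_S$ and $\hat d_S'Q\hat d_S$ are nonpositive.*
- *(c) If $q(d_P)\le q(\hat d_S)$, then $\nabla L_a'd_P\le-\|\nabla L_a\|^2/\max\{1,\|Q\|\}$.*

**Proof.** If $\nabla L_a=0$ or $0\notin I_P\cup I_S$, everything is immediate from Condition 1. Otherwise the definitions give, for $i\in I_P\cup I_S$,

$$-\nabla L_a'e^i=|(e^i)'Qe^i|\ge\rho\|e^i\|^2,\qquad -\nabla L_a'e^0\ge\|\nabla L_a\|^2/\|Q\|. \tag{8}$$

Hence $\|e^i\|\le\|\nabla L_a\|/\rho$, which proves (a). Part (b) follows from (8) and Condition 1, since $\hat d_S=0$ when $Q$ is positive semidefinite.

For (c) it suffices to show $\nabla L_a'd_P\le\nabla L_a'e^0$. This is clear if $0\in I_P$. If $0\in I_S$, we use $d_P'Qd_P\ge0$, which holds by conjugacy:

$$\nabla L_a'd_P\le q(d_P)\le q(\hat d_S)\le\nabla L_a'd_S\le\nabla L_a'e^0 .\qquad ◁$$

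## 4 The adaptive linesearch

In this section $\epsilon$ is fixed and omitted from the notation. Let $\beta\in(0,1)$, $\sigma>0$ and $\mu\in(0,\frac12)$. Given a direction $d$ and a model $\varphi$, call $\eta>0$ *acceptable* if

$$z+\eta d\in\mathcal P\times\mathbb R^m\qquad\text{and}\qquad L_a(z+\eta d)-L_a(z)\le\mu\varphi(\eta).$$

> **Procedure ALS** [4]
>
> *Step 1.* Use Step 2 if $q(d_P)\le q(\hat d_S)$, and Step 3 otherwise.
>
> *Step 2.* Let $d=d_P$ and $\varphi(\eta)=\eta\nabla L_a'd$. Take the first acceptable $\eta$ among $1,\beta,\beta^2,\dots$. Return $z+\eta d$.
>
> *Step 3.* Let $d=\hat d_S$ and $\varphi(\eta)=q(\eta d)$. If $\sigma$ is acceptable, try $\sigma,\sigma/\beta,\sigma/\beta^2,\dots$ and take the last value $\eta$ before the first failure. Otherwise take the first acceptable $\eta$ among $\beta\sigma,\beta^2\sigma,\dots$. Return $z+\eta d$.

By Proposition 3.1(b), $\varphi$ is nonpositive and nonincreasing on $[0,\infty)$. In particular ALS never increases $L_a$.

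To treat termination and convergence together, we count a call that never ends as infinitely many iterations with the same point, matrix and directions. The requirement missing from [4] is then the following instance of the gradient-related property [3].

**Condition 2** *There is no subsequence on which Step 3 is used, $z^k$ converges to a point where $\nabla L_a\ne0$, and $\nabla L_a(z^k)'\hat d_S^k\to0$.*

**Proposition 4.1** *Let ALS generate $\{z^k\}\subset\Omega(\epsilon)$ with the matrices and directions of Section 3. Suppose that Conditions 1 and 2 hold, and that $\|\nabla L_a\|\ge\|u\|$ at every iterate. Then every call of ALS terminates, and every limit point $\bar z$ is a KKT pair at which $H(\bar z;\epsilon,A_0(\bar x))$ is positive semidefinite.*

**Proof.** Since $\Omega(\epsilon)$ is compact, the nonincreasing values $L_a(z^k)$ converge and the matrices $Q^k$ are bounded. The directions are bounded by Proposition 3.1(a) and Condition 1.

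Pass to a subsequence on which $z^k\to\bar z$, $Q^k\to\bar Q$, both $d_P^k$ and $\hat d_S^k$ converge, and the same step of ALS is always used. The selected directions $d^k$ then have a limit $\bar d$, and the models $\varphi^k$ have a pointwise limit $\bar\varphi$. We claim that it is impossible to have

$$L_a(\bar z+\eta\bar d)-L_a(\bar z)<\mu\bar\varphi(\eta)<0\qquad\text{for all small }\eta>0. \tag{9}$$

Indeed, suppose (9) holds. Fix one such $\eta$ among the backtracking trial values, with $\bar z+\eta\bar d$ in the open set $\mathcal P\times\mathbb R^m$. By continuity, $\eta$ is acceptable for all large $k$ in the subsequence, so backtracking stops no later than at $\eta$. Extrapolation also stops, because $d^k\ne0$ and $\Omega(\epsilon)$ is bounded. Thus ALS returns an acceptable step $\eta^k\ge\eta$, and

$$L_a(z^{k+1})-L_a(z^k)\le\mu\varphi^k(\eta^k)\le\mu\varphi^k(\eta)\to\mu\bar\varphi(\eta)<0 .$$

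This contradicts the convergence of $L_a(z^k)$ and proves the claim.

Suppose $\nabla L_a(\bar z)\ne0$. Then $\nabla L_a(\bar z)'\bar d<0$, by Proposition 3.1(c) in Step 2 and by Condition 2 in Step 3. Both $L_a(\bar z+\eta\bar d)-L_a(\bar z)$ and $\bar\varphi(\eta)$ equal $\eta\nabla L_a(\bar z)'\bar d+o(\eta)$, which gives (9). Hence $\nabla L_a(\bar z)=0$. The inequality $\|u\|\le\|\nabla L_a\|$ passes to the limit, so $\bar z$ is a KKT pair by (5). The identification property then gives $\bar Q=H(\bar z;\epsilon,A_0(\bar x))$.

Suppose $\bar Q$ is not positive semidefinite. By Condition 1, $(\hat d_S^k)'Q^k\hat d_S^k$ has a negative limit, and so does $q(\hat d_S^k)$. On the other hand, $q(d_P^k)\to0$ by Proposition 3.1(a). So Step 3 is used, and $\bar\varphi(\eta)=\frac12\eta^2\bar d'\bar Q\bar d<0$. Proposition 2.3(a) now gives (9). Hence $\bar Q$ is positive semidefinite.

Finally, a call that never ends would take place at a limit point. There $\nabla L_a=0$ and $Q$ is positive semidefinite, so $d_P=\hat d_S=0$ and Step 2 accepts $\eta=1$. Thus every call ends. ◁

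## 5 Convergence of Algorithm SOLA

The method of [4], run without a stopping test, is as follows.

> **Algorithm SOLA.** Start from $z=\tilde z$ and $\epsilon=\epsilon^0$, and repeat:
>
> - If $\|\nabla L_a(z;\epsilon)\|\ge\|u\|$, compute $d_P$ and $\hat d_S$, and replace $z$ by the output of ALS.
> - Otherwise replace $\epsilon$ by a smaller positive value. If $L_a(z;\epsilon)>L_a(\tilde z;\epsilon)$ for the new value, reset $z=\tilde z$.

We can now prove the main result.

**Proposition 5.1** *Let $f$ and $g$ be twice continuously differentiable, and let Assumptions 1 and 2 hold. Run SOLA with the matrices and directions of Section 3, subject to Condition 1. Suppose that $\epsilon\to0$ if it is reduced infinitely often. Then $\epsilon$ is reduced only finitely often, and the subsequent iterates $\{z^k\}$ are bounded. Moreover, the following are equivalent:*

- *(i) these iterates satisfy Condition 2;*
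- *(ii) every call of ALS terminates, and every limit point of the infinite sequence $\{z^k\}$ is a KKT pair of Problem (1) satisfying SONC.*

**Proof.** The reset rule and the monotonicity of ALS keep $z$ in $\Omega(\epsilon)$ for the current $\epsilon$. By Proposition 2.2, no reduction occurs once $\epsilon$ is small enough, so there are only finitely many. After the last one, the iterates lie in a fixed compact set $\Omega(\epsilon)$ and satisfy $\|\nabla L_a\|\ge\|u\|$. Propositions 4.1 and 2.3(b) then show that (i) implies (ii). Conversely, under (ii) every limit point is stationary for $L_a$ by (5), so (i) holds. ◁

The proviso on $\epsilon$ is vacuous for a run with finitely many reductions. Therefore every run for which the conclusion of [4, Proposition 5.2] is true satisfies both of our added requirements.

## 6 The role of the added requirements

The proviso on $\epsilon$ is met by multiplying it by a fixed factor in $(0,1)$ at each reduction. Condition 2 can be met by tilting $d_N$ toward $-\nabla L_a$, with no change to ALS or SOLA.

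Let $d_N$ satisfy Condition 1, and put

$$d_N^*=d_N-\tau\nabla L_a,\qquad d^*=d_S+d_N^*.$$

Here $\tau=0$ if $Q$ is positive semidefinite. Otherwise $\tau$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$(d_N^*)'Qd_N^*\le\tfrac12d_N'Qd_N,\qquad (d^*)'Qd^*\le\tfrac12\hat d_S'Q\hat d_S. \tag{10}$$

Such a value exists because both inequalities are strict at $\tau=0$.

**Proposition 6.1** *Let $\rho<2$. In the setting of Proposition 5.1, use $d_N^*$ and $d^*$ in place of $d_N$ and $\hat d_S$. Then Conditions 1 and 2 hold, and hence so does conclusion (ii).*

**Proof.** Condition 1 is preserved, by (10) and the boundedness of $\nabla L_a$ on $\Omega(\epsilon)$. Suppose that Condition 2 fails along a subsequence. In

$$\nabla L_a'd^*=\nabla L_a'd_S+\nabla L_a'd_N-\tau\|\nabla L_a\|^2\to0$$

all three terms are nonpositive, so $\tau\to0$ and $\nabla L_a'd_S\to0$. By (8), $d_S\to0$ and eventually $0\notin I_S$.

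If $0\in I_P$, conjugacy and (8) give $q(d_P)=\frac12\nabla L_a'd_P\le-\|\nabla L_a\|^2/(2\|Q\|)$. If $0\notin I_P\cup I_S$, then $q(d_P)\le-(1-\rho/2)\|\nabla L_a\|^2$. Since Step 3 is used, there is $\gamma>0$ with $q(d^*)<q(d_P)\le-\gamma$ eventually. Thus $(d^*)'Qd^*\le-2\gamma+o(1)$.

Both $d_N$ and $\hat d_S$ differ from $d^*$ by $o(1)$, so eventually $d_N'Qd_N\le-\gamma$ and $\hat d_S'Q\hat d_S\le-\gamma$. In particular $Q$ is not positive semidefinite. As all vectors and matrices involved are bounded, one fixed trial value of $\tau$ satisfies (10) from some index on. This contradicts $\tau\to0$. ◁

The last proposition shows that neither requirement can be dropped.

**Proposition 6.2** *For $f(x)=x^2/4$ and $g(x)=x^2-1$, there are runs of SOLA satisfying the hypotheses of [4, Proposition 5.2] in which, respectively:*

- *(a) the first call of ALS never ends;*
- *(b) every call ends, but no limit point is a KKT pair;*
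- *(c) $\epsilon$ is reduced infinitely often.*

**Proof.** The only KKT pair is $(0,0)$, so $A^k=\emptyset$ identifies the active set. Assumption 2 holds, and Assumption 1(a) holds for $|\tilde x|\le1$. Take $\alpha=1$, $s=3$, $\rho=\frac34$, and $\beta,\sigma$ rational.

For (a) and (b) let $\epsilon^0=\frac54$ and $\tilde\lambda=-\frac12$. On the line $\lambda=-\frac12$ we have $t=a(x)\le1$ and $w=-(1+x^4)/2$. By (2),

$$L_a(x,-\tfrac12)\ge\frac{x^2}4+\frac{(1+x^4)^2}4-\frac18,\qquad\text{with equality for }|x|\le1. \tag{11}$$

Choose $d_N=(-1,0)$ for $x\ge0$ and $d_N=(1,0)$ for $x<0$. At $(0,-\frac12)$,

$$u=\tfrac12,\quad \nabla L_a=(0,-\tfrac35),\quad Q=\operatorname{diag}(-\tfrac12,1),\quad q(e^0)=-\tfrac9{50},\quad q((\pm1,0))=-\tfrac14 .$$

By continuity there is $\kappa\in(0,1)$ such that, at every $(x,-\frac12)$ with $|x|\le\kappa$,

$$\|\nabla L_a\|>|u|,\quad 0\in I_P,\quad \lambda_{\min}(Q)>-\rho,\quad d_N'Qd_N<-\tfrac14,\quad q(d_N)<q(e^0).$$

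At these points $I_S=\emptyset$. Also $I_P=\{0\}$, since two conjugate directions of positive curvature would make the $2\times2$ matrix $Q$ positive definite. So $d_P=e^0$ and $\hat d_S=d_N$, and $\nabla L_a'd_N\le0$ by (11). Thus Condition 1 holds, $\epsilon$ is not reduced, and Step 3 is used. An acceptable step leaves $\lambda$ unchanged and, by (11), does not increase $|x|$.

(a) Take $\tilde x=0$. Then $\varphi(\eta)<0$ for all $\eta>0$, while by (11) no step along $d_N$ decreases $L_a$.

(b) Take $\tilde x\in(0,\kappa)$ irrational. All stepsizes are rational, so $x^k\ne0$. By (11) the slope along $d_N^k$ is negative, so every call ends. But $\lambda^k=-\frac12$ for all $k$.

(c) Take $\tilde z=(0,-\frac12)$. For $\epsilon\in[\frac32,2]$, at this point $\|\nabla L_a\|=1-8\epsilon/25<2\epsilon/5=|u|$. The rule in [4] asks only that $\epsilon$ decrease strictly, so it permits infinitely many reductions inside this interval. ◁

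Cases (a) and (b) arise because $Q$ need not describe the curvature of $L_a$ away from KKT pairs. The proof of [4, Proposition 4.1] uses $\nabla L_a'\hat d_S<0$, although only the weak inequality is guaranteed. The derivation of [4, (36)] compares $Q^k$ with generalized Hessians before the limit point is known to be stationary.

## 7 Conclusions

Under Assumptions 1 and 2, the convergence of SOLA rests on three facts about $L_a$: its level sets are compact, its gradient dominates $u$ on them for small $\epsilon$, and its quadratic model bounds it from above to second order at KKT pairs. One fixed trial stepsize turns these facts into convergence to second order stationary points. The two requirements added to the statement of [4] are implied by its conclusion, cannot be omitted, and are easy to enforce. The superlinear rate studied in [4, Section 6] is a separate result and has not been treated here.
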